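# Minimax Denoising With Large Directional Windows: The Risk Is Linear in the Number of Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well an image can be denoised if each pixel is known to have a homogeneous directional window, but the window itself is unknown. The observations follow a one-parameter exponential family with a compact parameter set, on a sufficiently large periodic grid. For star-shaped windows with at least $N$ pixels, built from an even number $m\ge 8$ of equal sectors, an oracle has mean squared error $O(1/N)$. We prove that the minimax error has exact order $m/\sqrt N$ once $\log N\ge C(\log m)^2\log\log m$. The upper bound holds for all $N\ge2$. We also treat one-sided line-wise windows of a sufficiently large common length, in any finite symmetric set of lattice directions. Here the minimax error has the order of the sum of the variances of the directional estimates, while the oracle pays at most the order of the largest one. Neither result has a logarithmic gap.**

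***Index Terms*—Anisotropic imaging, fitted local likelihood (FLL), local entropy, minimax lower bound, Nikodym set, payment for adaptation, star-shaped neighborhood.**

## I. Introduction

Pointwise adaptive smoothing selects an averaging window separately at each point. For nested windows the theory goes back to Lepski [2], and the best window can be matched up to a logarithmic factor. Katkovnik and Spokoiny [1, Theorem 6] proved a result of this kind for exponential families, using the fitted local likelihood (FLL). Further results for ordered families appear in [3] and [4].

For images, [1] follows [5] in using star-shaped windows made of sectors, each with its own length. These windows are not nested, and [1, Sec. VI] leaves their theory open. In [1, Sec. IV] the choice among directions is handled as multiple testing, by a correction of the critical values. By analogy with the Bonferroni rule, one might expect additional directions to cost little.

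One obstruction is familiar. A pixel on an edge may belong to either side, and only its own observation tells which. The oracle therefore cannot be matched at every pixel, and it is natural to average the risk over the image. The cost of regular edges is studied in [6]–[8], and [8] compares it with the risk of an oracle that knows the sides. For a bounded number of sectors, straight edges give a lower bound of order $N^{-1/2}$, where $N$ is the window size. To our knowledge, the dependence on the number of directions has not been determined.

We show that, for large windows, the costs of the directions add up.

1. For $m$ equal sectors, $m\ge8$ even, the minimax mean squared error has order $m/\sqrt N$ when $\log N\ge C(\log m)^2\log\log m$. It is $m^{1-o(1)}/\sqrt N$ whenever $m\to\infty$ and $m=N^{o(1)}$ (Theorem 3).
2. For line-wise windows with $N_v$ pixels in direction $v$, it has order $\sum_v1/N_v$. This holds for every finite symmetric set of lattice directions once the common window length is large enough, with constants independent of the set (Theorem 4).

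The lower bounds apply to all estimates. No choice of thresholds or of the fusing rule can avoid them.

The lower bounds come from a two-valued image with a multiscale edge, along which many directions have their own ambiguous pixels. The construction belongs to the tradition of Nikodym sets and Falconer's sets with prescribed projections [9], [10]. Its closest discrete relatives are the configurations of points with private lines in the minimal distance problem [11]–[13]. In particular, Logunov and Zakharov [12] amplify a small gain by a self-affine recursion, as we do. Our problem has two further constraints. Windows of different values must not meet, and every pixel, ambiguous or not, needs a window.

The upper bounds use the local entropy method of Le Cam and Birgé [14], [15], with a likelihood argument in the style of [16]. The new step is an entropy bound obtained by repainting an image along randomly ordered segments. Its contraction estimate is analogous to that of the randomized Kaczmarz method [17].

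Section II introduces the model. Section III develops the construction of least favorable images, and Section IV analyzes the estimate. The main theorems are stated and proved in Section V.

## II. Observations and Directional Modeling

### A. Observations

An image is a function $\theta:\mathbb X\to\Theta$ on the periodic grid $\mathbb X=(\mathbb Z/n\mathbb Z)^2$. We observe independent $Y_x\sim P_{\theta(x)}$. Here $(P_t)$ is a nondegenerate one-parameter exponential family with densities $p(y,t)$ and mean $t$. The set $\Theta$ is a compact interval of positive length in the interior of the range of means. This covers Gaussian, Poisson and Bernoulli data. The letters $c,C$ denote positive constants depending only on the family and on $\Theta$.

Let $\mathcal K$ be the Kullback–Leibler divergence and $\mathcal B(t,t')=-2\log\int\sqrt{p(y,t)p(y,t')}$. The second derivative of the cumulant function is bounded above and away from zero on the relevant interval. Hence there are $\kappa,\kappa'>0$ with

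$$\kappa(t-t')^2\le\mathcal B(t,t')\le\mathcal K(t,t')\le\kappa'(t-t')^2,\qquad t,t'\in\Theta.\tag{1}$$

Write $\|g\|_Q^2=\sum_{x\in Q}g(x)^2$ and $\|g\|=\|g\|_{\mathbb X}$. The minimax risk of a class $\mathcal F$ is

$$\mathcal R(\mathcal F)=\inf_{\hat\theta}\sup_{\theta\in\mathcal F}n^{-2}E_\theta\|\hat\theta-\theta\|^2 .$$

### B. Windows and Image Classes

Fix $\Delta\ge0$. A window $U\subset\mathbb Z^2$ is *homogeneous at* $x$ if it satisfies the small modeling bias condition of [1], centered at $\theta(x)$:

$$\sum_{z\in U}\mathcal K\big(\theta(x+z),\theta(x)\big)\le\Delta.\tag{2}$$

By (1), the average of the observations over $x+U$ then has mean squared error at most $C(1+\Delta)/|U|$. This is the oracle accuracy.

1) *Sectorial windows.* Let $m\ge8$ be even. Divide the plane into $m$ half-open sectors $S_\gamma$ of angle $2\pi/m$, each containing the vertex $0$, so that $-S_\gamma$ is again a sector. A *star* is a set

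$$U=\bigcup_\gamma\{z\in S_\gamma\cap\mathbb Z^2:|z|\le h_\gamma\},\qquad 0\le h_\gamma<n/2.$$

The class $\mathcal F_{m,N}$ consists of the images that have, at every pixel, a homogeneous star with $|U|\ge N$.

2) *Line-wise windows.* Let $\Gamma=-\Gamma$ be a nonempty finite set of primitive vectors of $\mathbb Z^2$, and let $h<n/2$. For $v\in\Gamma$ put $N_v=\lfloor h/|v|\rfloor+1$ and $U_v=\{0,v,\dots,(N_v-1)v\}$. The class $\mathcal G_{\Gamma,h}$ consists of the images that have, at every pixel, a homogeneous window $U_v$ with $v\in\Gamma$.

### C. Pixels in a Sector

Let $u_\gamma$ be a shortest nonzero lattice vector in $S_\gamma$. It is primitive. Part (a) below is a version of a known estimate for smallest denominators [18].

*Lemma 1:*

(a) $\sum_\gamma|u_\gamma|\le Cm^{3/2}$.

(b) The sector $S_\gamma$ contains at most $(1+8\pi|u_\gamma|^2/m)\lfloor h/|u_\gamma|\rfloor^2$ nonzero lattice points of norm at most $h$.

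(c) If $N\ge m$, it contains at least $N$ lattice points of norm at most $\sqrt{mN}$.

*Proof:* (a) Let $t\ge2$ and $|u_\gamma|>2t$. Apply Minkowski's theorem to the centered rectangle with half-sides $t$ along the bisector of $S_\gamma$ and $1/t$ across it. This gives a lattice vector $z$ with $0<|z|\le2t$ whose angle with the bisector is at most $\pi/(2t|z|)$. Since $z\notin S_\gamma$, this angle is at least $\pi/m$, so $|z|\le m/(2t)$.

A given $z$ arises from at most $1+m/(2t|z|)\le m/(t|z|)$ sectors. Summing over $z$ gives $\#\{\gamma:|u_\gamma|>2t\}\le Cm^2/t^2$. Now integrate over $t$, using the trivial bound $m$ for $t\le\sqrt m$.

(b) Put $k=\lfloor h/|u_\gamma|\rfloor$. If $k=0$ there are no such points, and if they all lie on one ray there are $k$. Otherwise their convex hull with $0$ is a lattice polygon of area at most $\pi h^2/m\le4\pi k^2|u_\gamma|^2/m$. By Pick's formula it has at most $1+8\pi k^2|u_\gamma|^2/m$ nonzero lattice points.

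(c) Truncate the sector at radius $h=\sqrt{mN}\le N$. The unit squares centered at its lattice points cover all its points farther than $1/\sqrt2$ from the boundary. By convexity, their number is at least the area minus the perimeter divided by $\sqrt2$. This is at least $\pi N-2h\ge N$. ∎

## III. Construction of Least Favorable Images

### A. Free Pixels

We use images with two values, the endpoints of $\Theta$, called colors 0 and 1. An *infinite window* is a set $S_\gamma\cap\mathbb Z^2$ in the sectorial case, and a set $\{0,v,2v,\dots\}$, $v\in\Gamma$, in the line-wise case. If $W$ is an infinite window, so is $-W$.

An *interface of width* $h$ is a partition of $\mathbb Z^2$ into pixels of color 0, pixels of color 1 and *free* pixels, with three properties:

- It is invariant under the shift by $(0,n)$.
- Pixels with $x_1\le-h/2$ have color 0, and pixels with $x_1\ge h/2$ have color 1.
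- However the free pixels are colored, every pixel $x$ has an infinite window $W$ such that $x+W$ has one color.

*Lemma 2:* Let $h\ge1$ and $n\ge8h$. Suppose there is an interface of width $h$ with $F$ free pixels per period. Consider the two-valued images in which every pixel $x$ has an infinite window $W$ such that $x+\{z\in W:|z|\le h\}$ has one color. The minimax risk of this class is at least $cF/(nh)$.

*Proof:* Place $2\lfloor n/(2\lceil3h\rceil)\rfloor\ge n/(8h)$ copies of the interface on $\mathbb X$, with vertical axes at least $3h$ apart. Exchange the colors in every second copy, so that the constant regions agree. Within distance $h$ of any pixel, the image coincides with the copy whose axis is nearest. Thus every coloring of the free pixels gives an image in the class.

Color the free pixels independently and uniformly. The posterior law of a free value depends only on the observation at that pixel. The two possible distributions of this observation are not mutually singular, so each free pixel contributes at least $c$ to the Bayes risk. There are at least $Fn/(8h)$ free pixels. ∎

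### B. Cells and Layouts

We build interfaces in the continuous plane, with points $p=(p_1,p_2)$. For a closed interval of slopes $I$, possibly a single point, put

$$\mathcal C(I)=\{(t,st):t\ge0,\ s\in I\}.$$

Call $I$ *admissible* if $\mathcal C(I)$ contains an infinite window.

For $I=[s_-,s_+]$ with $s_-<s_+$, use the coordinates

$$\xi=p_2-s_-p_1,\qquad\zeta=s_+p_1-p_2.$$

Then $\mathcal C(I)=\{\xi\ge0,\zeta\ge0\}$ and $\xi+\zeta=|I|p_1$. A *cell* with interval $I$ and *heights* $(a^-,a^+)$ is a translate of the open parallelogram $\{0<\xi<a^-,\ 0<\zeta<a^+\}$.

A *layout* is a family of disjoint cells, together with a two-coloring of the rest of the plane, satisfying the following conditions.

**(L1)** For each cell $D$ with interval $I$, all points of $(D+\mathcal C(I))\setminus D$ have color 1, and all points of $(D-\mathcal C(I))\setminus D$ have color 0.

**(L2)** For each colored point $p$ there is an admissible $J$ such that all points of $p+\mathcal C(J)$ have color 1, or all points of $p-\mathcal C(J)$ have color 0.

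In particular, the sets required to be colored in (L1) and (L2) meet no cell.

The *initial layout* depends on an admissible interval $I_0$ of positive length and a positive integer $H\le n$. Its cells have interval $I_0$ and heights $(H,H)$. Their centers are $(0,jH+ln)$, where $0\le j<\lfloor n/H\rfloor$ and $l\in\mathbb Z$. Any other point has color 1 if $p_1>0$ and color 0 otherwise. The cells lie in the strip $|p_1|<H/|I_0|$, and there are at least $n/(2H)$ of them per period.

To check (L1), center $D$ at the origin. A point of $(D+\mathcal C(I_0))\setminus D$ has $\xi,\zeta>-H/2$, which excludes all other cells. One of its two coordinates is at least $H/2$, so $p_1>0$. The other half of (L1) is symmetric.

For (L2), let $p$ have color 1. The cone $p+\mathcal C(I_0)$ stays in $\{p_1>0\}$. It meets no cell, since otherwise (L1) would give $p$ color 0. Points of color 0 are treated in the same way.

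### C. Refinement

The basic step replaces a cell by two rows of small cells with shorter intervals.

**Theorem 1:** Let $D$ be a cell of a layout, with interval $I=[s_-,s_+]$ and heights $(a^-,a^+)$. Let $\alpha,\beta>0$ and $\alpha+\beta\le1$. Put

$$I'=[s_-+\alpha|I|,\ s_+],\qquad I''=[s_-,\ s_+-\beta|I|].$$

Suppose that $I'\cap I''$ is admissible, and that $\tau,\rho>0$ satisfy

$$2\tau<\min(a^-,a^+),\qquad\rho\max\Big(\frac\alpha{1-\alpha},\frac\beta{1-\beta}\Big)\le\tau.$$

Then a new layout can be obtained by changing only the inside of $D$, where it has

- $\lfloor(a^+-2\tau)/\rho\rfloor$ cells with interval $I'$ and heights $(\alpha\rho,\rho)$;
- $\lfloor(a^--2\tau)/\rho\rfloor$ cells with interval $I''$ and heights $(\rho,\beta\rho)$.

*Proof:* Translate so that $D=\{-\tau<\xi<a^--\tau,\ -\tau<\zeta<a^+-\tau\}$. The coordinates associated with $I'$ are $\xi'=(1-\alpha)\xi-\alpha\zeta$ and $\zeta$. With $t_i=\tau+i\rho$, define

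$$D_i'=\{t_i<\zeta<t_{i+1},\ -\alpha t_{i+1}<\xi'<-\alpha t_i\},\qquad0\le i<\lfloor(a^+-2\tau)/\rho\rfloor.$$

We have

$$(1-\alpha)\xi=\xi'+\alpha\zeta.\tag{3}$$

Therefore $D_i'\subset D\cap\{|\xi|<\tau<\zeta\}$. Define the cells $D_i''$ by exchanging $\xi$ with $\zeta$, $\alpha$ with $\beta$, and $a^+$ with $a^-$. They lie in $D\cap\{|\zeta|<\tau<\xi\}$, so all new cells are disjoint. Give each remaining point of $D$ color 1 if $\xi>0$ and $\zeta>0$, and color 0 otherwise.

No existing color has changed, so (L1) and (L2) persist for the other cells and for the points colored before. By symmetry it suffices to check (L1) for $D_i'$. Points outside $D$ are covered by (L1) for $D$, because $I'\subset I$.

Let $p\in D$ belong to $(D_i'+\mathcal C(I'))\setminus D_i'$. Then

$$\zeta>t_i,\qquad\xi'>-\alpha t_{i+1}.$$

These inequalities exclude every $D_j'$ with $j\ne i$, and $\zeta>\tau$ excludes every $D_j''$. Since $p\notin D_i'$, either $\zeta\ge t_{i+1}$ or $\xi'\ge-\alpha t_i$. In both cases (3) gives $\xi>0$. Hence $p$ has color 1.

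Let $p\in D$ belong to $(D_i'-\mathcal C(I'))\setminus D_i'$. Then $\zeta<t_{i+1}$ and $\xi'<-\alpha t_i$, which excludes every $D_j'$ with $j\ne i$. Moreover, either $\zeta\le t_i$ or $\xi'\le-\alpha t_{i+1}$, so (3) gives $\xi<0$. This excludes every $D_j''$, and $p$ has color 0. This proves (L1).

For a newly colored point $p$ take $J=I'\cap I''$. Suppose $p$ has color 1. The part of $p+\mathcal C(J)$ outside $D$ has color 1 by (L1) for $D$. The part inside $D$ has $\xi,\zeta>0$. It meets no new cell $E$, since otherwise $p\in(E-\mathcal C(J))\setminus E$ would have color 0. So the whole cone has color 1.

If $p$ has color 0, then $\min(\xi,\zeta)\le0$ throughout $p-\mathcal C(J)$, and the same argument applies. This proves (L2). ∎

When $\alpha=\beta$ and $\tau,\rho$ are small, a refinement multiplies the sum of the heights by nearly $1+\alpha$ and the length of the interval by $1-\alpha$. The product of these factors is $1-\alpha^2$, so the loss is of second order. Many small steps therefore shrink the intervals to length of order $1/m$ while multiplying the total height by almost $m$.

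## IV. Maximum-Likelihood Estimation on a Net

### A. The Estimate

Both image classes satisfy a condition of the following form, where $u_\gamma$ are finitely many primitive vectors, $M_\gamma\ge1$ and $b\ge1$.

**(A)** For every $f\in\mathcal F$ and every pixel $x$ there are integers $0\le k_\gamma<n$ such that

$$\sum_\gamma\Big(\frac{k_\gamma}{M_\gamma}\Big)^2\ge1,\qquad\sum_{j=0}^{k_\gamma}\big(f(x+ju_\gamma)-f(x)\big)^2\le b\quad\text{for all }\gamma.$$

Let $\mathcal F$ be nonempty and put

$$V=64n^2\sum_\gamma M_\gamma^{-1}.$$

Choose a maximal set $\mathcal N\subset\mathcal F$ whose distinct elements satisfy $\|f-f'\|^2>104\,bV$. It is finite because $\Theta$ is compact. The estimate $\hat\theta$ maximizes the log-likelihood $L(f)=\sum_x\log p(Y_x,f(x))$ over $\mathcal N$.

### B. Local Entropy

An image in $\mathcal F$ can be described by nearly constant segments, but recording their endpoints would cost a logarithmic factor. We instead specify each endpoint by the amount of error that the segment removes. These amounts have a bounded total.

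*Lemma 3:* Under (A) we have $V\ge1$. Moreover, for every $\varepsilon\in(0,1]$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for every image $\theta$ and every $\lambda\ge1$,

$$\#\{f\in\mathcal N:\|f-\theta\|^2\le\lambda bV\}\le\exp(7\varepsilon\lambda V+C_\varepsilon V).$$

*Proof:* *1) Slots.* The shift by $u_\gamma$ splits $\mathbb X$ into $n$ cycles of length $n$. For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le\min(M_\gamma,(n+1)/2)$, mark $\lceil n/\ell\rceil$ pixels on every cycle, so that any $\ell$ consecutive pixels contain a mark.

A *slot* is a triple $\sigma=(\gamma,\ell,y)$ with $y$ marked. Its *strokes* are the nested sets

$$\{y+ju_\gamma:-i\le j<\ell\},\qquad0\le i<\ell.$$

The smallest stroke is the *core*. Give $\sigma$ the weight $\pi_\sigma=16\ell^2/M_\gamma^2$. There are at most $2n^2/\ell$ slots with given $\gamma$ and $\ell$, so $\sum_\sigma\pi_\sigma\le V$.

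Fix $f\in\mathcal F$. Let $Q_\sigma$ be the largest stroke $Q$ of $\sigma$ with $\min_t\|f-t\|_Q^2\le b$, or the empty set if there is none. We claim that

$$\sum_{\sigma:\,x\in Q_\sigma}\pi_\sigma\ge1\qquad\text{for every }x.\tag{4}$$

Take $k_\gamma$ from (A), and let $\ell$ be the largest power of two not exceeding $\min(M_\gamma,k_\gamma/2+1)$. There is a mark $y=x+iu_\gamma$ with $0\le i<\ell$. The stroke of $\sigma=(\gamma,\ell,y)$ that starts at $x$ ends at $x+(i+\ell-1)u_\gamma$, and $i+\ell-1\le k_\gamma$. Thus $x\in Q_\sigma$. Since $\ell\ge\min(M_\gamma,k_\gamma)/4$, we have $\pi_\sigma\ge\min(1,k_\gamma^2/M_\gamma^2)$. Summing over $\gamma$ proves (4), and hence $V\ge1$.

*2) One repainting step.* Given $g:\mathbb X\to\mathbb R$ and a slot $\sigma$, put $Q=Q_\sigma$ and $d=\|g-f\|_Q^2/b$. We define two integers $i,j$ and a function $g'$. If $Q$ is empty, put $i=j=0$ and $g'=g$.

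Otherwise let $\bar f,\bar g$ be the means over the core. Let $j$ be an integer nearest to $(\bar f-\bar g)\sqrt{\ell/b}$, and put $t=\bar g+j\sqrt{b/\ell}$. Then

$$|j|\le j^2\le4\ell(\bar f-\bar g)^2/b\le4d.$$

The mean of $f$ over $Q$ is within $\sqrt{b/\ell}$ of $\bar f$, and hence within $\frac32\sqrt{b/\ell}$ of $t$. As $|Q|<2\ell$, it follows that $\|f-t\|_Q^2\le6b$.

Put $i=\lfloor\|g-t\|_Q^2/b\rfloor$, so that $i\le2d+12$. Among the strokes of $\sigma$ and the empty set, let $Q'$ be the smallest with $\|g-t\|_{Q'}^2\ge ib$. Then $Q'\subset Q$ and $\|g-t\|_{Q\setminus Q'}^2<b$. Define $g'=t$ on $Q'$ and $g'=g$ elsewhere. We obtain $\|g'-f\|_Q^2\le(1+\sqrt6)^2b\le12b$.

In both cases $g'$ is determined by $(g,\sigma,i,j)$ without reference to $f$, and

$$\frac{\|g'-f\|^2}b\le\frac{\|g-f\|^2}b-d+12,\qquad i+|j|\le6d+12.\tag{5}$$

*3) Random order.* Suppose $\|f-\theta\|^2\le\lambda bV$. Draw $T=\lceil V\log\lambda\rceil$ independent slots with probabilities proportional to $\pi_\sigma$. The same draw is used for all $f$. Starting from $g_0=\theta$, perform the corresponding steps to obtain $g_1,\dots,g_T$. Write $e_r=\|g_r-f\|^2/b$.

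By (4), the conditional mean of $d$ at step $r$ is at least $e_{r-1}/V$. Hence (5) gives

$$Ee_T\le(1-1/V)^T\lambda V+12V\le13V,$$

and $e_T\le26V$ with probability at least $1/2$.

Summing the first inequality of (5) shows that the values of $d$ add up to at most $\lambda V+12T$. The $T$ pairs $(i,j)$ therefore form a code in $\mathbb Z^{2T}$ whose $\ell_1$-norm is at most $6\lambda V+84T$.

*4) Counting.* For some sequence of slots, at least half of the elements being counted satisfy $e_T\le26V$. Two such elements with the same code have the same $g_T$. Their squared distance is then at most $104\,bV$, so they coincide.

Since $\sum_{j\in\mathbb Z}e^{-\varepsilon|j|}\le3/\varepsilon$, the number of elements is at most

$$2e^{\varepsilon(6\lambda V+84T)}(3/\varepsilon)^{2T}.$$

The assertion follows from $T\le V(1+\log\lambda)$ and $V\ge1$. ∎

### C. Risk of the Estimate

**Theorem 2:** Under (A), every $\theta\in\mathcal F$ satisfies

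$$n^{-2}E_\theta\|\hat\theta-\theta\|^2\le Cb\sum_\gamma M_\gamma^{-1}.$$

*Proof:* Choose $\varepsilon\le1$ with $7\varepsilon\le\kappa/8$. Split $\mathcal N$ into the shells $(\lambda-1)bV\le\|f-\theta\|^2<\lambda bV$, $\lambda=1,2,\dots$. Lemma 3 and $b,V\ge1$ give

$$\sum_{f\in\mathcal N}e^{-\kappa\|f-\theta\|^2/4}\le e^{CV}.\tag{6}$$

By (1), $E_\theta\exp\{(L(f)-L(\theta))/2\}\le e^{-\kappa\|f-\theta\|^2/2}$ for each fixed $f$. Bounding the term $f=\hat\theta$ by the sum over $\mathcal N$ and using (6), we get

$$E_\theta\exp\Big\{\frac{L(\hat\theta)-L(\theta)}2+\frac\kappa4\|\hat\theta-\theta\|^2\Big\}\le e^{CV}.$$

By maximality, $\mathcal N$ contains some $f_0$ with $\|f_0-\theta\|^2\le104\,bV$. Since $L(\hat\theta)\ge L(f_0)$, Jensen's inequality and (1) yield

$$\frac\kappa4E_\theta\|\hat\theta-\theta\|^2\le CV+\frac12E_\theta\big(L(\theta)-L(f_0)\big)\le CV+52\kappa'bV.$$

This is the required bound. ∎

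If some $M_\gamma$ is smaller than 1, the same bound holds for any constant estimate with value in $\Theta$, because $\Theta$ is bounded.

## V. Minimax Risk for Directional Windows

### A. Sectorial Windows

**Theorem 3:** Let $m\ge8$ be even, $N\ge2$, $n\ge8\sqrt{mN}$ and $\Delta\ge0$. Then

$$\mathcal R(\mathcal F_{m,N})\le C(1+\Delta)\frac m{\sqrt N}.\tag{7}$$

If $q\ge3$ is an integer and $N\ge m^{4q\log q}$, then

$$\mathcal R(\mathcal F_{m,N})\ge c\,\frac{m^{1-4/q}}{\sqrt N}.\tag{8}$$

In particular, for fixed $\Delta$ the minimax risk has order $m/\sqrt N$ when $\log N\ge C(\log m)^2\log\log m$.

*Proof:* *1) Upper bound.* Given a homogeneous star with at least $N$ pixels, put $k_\gamma=\lfloor h_\gamma/|u_\gamma|\rfloor$. By Lemma 1(b), (1) and (2), condition (A) holds with

$$M_\gamma^2=\frac{N-1}{1+8\pi|u_\gamma|^2/m},\qquad b=\max(1,\Delta/\kappa).$$

Lemma 1(a) gives $\sum_\gamma M_\gamma^{-1}\le Cm/\sqrt N$. Theorem 2 and the remark after it prove (7).

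*2) Reduction to an interface.* Put $h=\sqrt{mN}$. By Lemma 1(c), a single sector of radius $h$ has at least $N$ pixels. The class in Lemma 2 is therefore contained in $\mathcal F_{m,N}$, even for $\Delta=0$. To prove (8), it suffices to find an interface of width $h$ with

$$F\ge cn\,m^{3/2-4/q}.\tag{9}$$

For $m<60$, make the column $x_1=0$ free, with color 0 on its left and color 1 on its right. The sector containing $(1,0)$ and its opposite provide the windows, and $F=n$. From now on let $m\ge60$.

*3) The layout.* For $J\subset[-1,1]$, the cone $\mathcal C(J)$ has angle at least $|J|/2$. If $|J|\ge40/m$, this angle exceeds $6\pi/m$, so the cone contains two whole sectors.

Let $K\ge0$ be the largest integer with $(1-1/q)^K\ge60/m$. Then

$$K\le q\log(m/60),\qquad(1-1/q)^K<90/m.\tag{10}$$

Start from the initial layout with $I_0=[-1,1]$ and $H=12q^{2K}$. By (10), $H\le m^{2q\log q}\le h$, so the cells lie in $|p_1|<h/2$.

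In rounds $k=0,\dots,K$, apply Theorem 1 to every cell with

$$\rho=\rho_k=6q^{2(K-k)},\qquad\tau=\rho_k/2,\qquad\alpha=\beta=\begin{cases}1/q,&k<K,\\1/3,&k=K.\end{cases}$$

The final intervals have length $\delta=\frac43(1-1/q)^K$, and $80/m\le\delta<120/m$. In each round,

$$|I'\cap I''|=(1-2\alpha)|I|\ge\tfrac12(1-\alpha)|I|\ge\delta/2\ge40/m,$$

so this intersection is admissible. Also $\alpha/(1-\alpha)\le1/2$, as required.

In round 0 a cell has both heights equal to $2\rho_0$, and it produces two cells. In round $k\ge1$ its heights are $q^2\rho_k$ and $q\rho_k$ in some order, and it produces $q^2+q-2$ cells. In all cases both heights exceed $2\tau$. Each initial cell thus contains $2(q^2+q-2)^K$ final cells, with heights 6 and 2.

*4) Free pixels.* Let $D$ be a final cell with interval $I$. Choose two sectors in $\mathcal C(I)$, and let $z,z'$ be nonzero lattice vectors in them with the smallest first coordinates. These vectors are not parallel, and their slopes differ by at most $\delta$. Hence

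$$1\le|\det(z,z')|\le\delta z_1z_1'.$$

In one of the two sectors, therefore, every nonzero lattice vector has first coordinate at least $B=\lceil\delta^{-1/2}\rceil$. Let $W$ be the infinite window of that sector.

The vertical sections of $D$ have length 2 over a horizontal range of length $4/\delta$. Since $\delta\le4/3$, this range contains $B$ consecutive pixel columns, and each has a pixel in $D$. Declare the pixels of $D$ in these columns free. Give the pixels of $D$ to their left color 0, and those to their right color 1.

Color the free pixels arbitrarily, and suppose that $x\in D$ has color 1. Any other point of $x+W$ lies either in $D$ to the right of the free columns, or in $(D+\mathcal C(I))\setminus D$. In both cases it has color 1. Likewise, $x-W$ has color 0 if $x$ does. Pixels outside the final cells have windows by (L2).

Making the same choices in all initial cells gives an interface with

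$$F\ge\frac n{2H}\cdot2(q^2+q-2)^K\delta^{-1/2}=\frac n{12}\,G^K\delta^{-1/2},\qquad G=1+\frac1q-\frac2{q^2}.$$

For $q\ge3$ we have $G(1-1/q)\ge1-3/q^2\ge e^{-4/q^2}$. Thus (10) gives $G^K\ge m^{1-4/q}/90$. Together with $\delta<120/m$, this proves (9), and hence (8).

The last assertion follows by taking $q=\lceil\log m\rceil$, for which $m^{-4/q}\ge e^{-4}$. ∎

In the range of the last assertion, the payment for adaptation relative to the oracle accuracy $1/N$ has order $m\sqrt N$. If $m\to\infty$ and $m=N^{o(1)}$, we may let $q\to\infty$ in (8). For fixed $\Delta$ the risk is then $m^{1-o(1)}/\sqrt N$.

### B. Line-Wise Windows

For isolated directions, a refinement can discard exactly one direction from each row of cells. This makes the loss arbitrarily small, whatever the spacing of the directions.

**Theorem 4:** For every nonempty finite set $\Gamma=-\Gamma$ of primitive vectors there is $h_0(\Gamma)$ such that, for $h\ge h_0(\Gamma)$, $n\ge8h$ and $\Delta\ge0$,

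$$c\sum_{v\in\Gamma}\frac1{N_v}\le\mathcal R(\mathcal G_{\Gamma,h})\le C(1+\Delta)\sum_{v\in\Gamma}\frac1{N_v}.$$

The constants $c,C$ do not depend on $\Gamma$.

*Proof:* If $h\ge\max_\Gamma|v|$, condition (A) holds with $M_v=N_v-1\ge N_v/2$ and $b=\max(1,\Delta/\kappa)$. Indeed, take $k_v=N_v-1$ for the homogeneous direction and $k_v=0$ for the others. Theorem 2 gives the upper bound.

For the lower bound, let $\Gamma_+=\{v\in\Gamma:|v_2|\le v_1\}$. After exchanging the axes if necessary,

$$\sum_{v\in\Gamma_+}v_1\ge\frac1{4\sqrt2}\sum_{v\in\Gamma}|v|.\tag{11}$$

Let $s_1<\dots<s_k$ be the slopes of the vectors in $\Gamma_+$. Start from the initial layout with $I_0=[s_1,s_k]$, or with $I_0=[s_1,s_1+1]$ if $k=1$.

For a cell $D$ with interval $I=[s_-,s_+]$, define

$$w_D(s)=a^-\frac{s_+-s}{|I|}+a^+\frac{s-s_-}{|I|}\quad\text{for }s\in I,$$

and put $w_D(s)=0$ for $s\notin I$. For $s\in I$ this is the length of the set of intercepts of lines of slope $s$ that meet $D$. For an initial cell it equals $H$ on $I_0$.

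Refine each cell with interval $[s_i,s_j]$, $j\ge i+2$, using $I'=[s_{i+1},s_j]$ and $I''=[s_i,s_{j-1}]$. Their intersection contains $s_{i+1}$, so it is admissible.

A new cell $E$ with interval $I'$ has $w_E(s)=\rho(s-s_i)/|I|$ on $I'$. This formula also holds at the discarded slope $s_i$, where both sides vanish. Similarly, a new cell with interval $I''$ has $w_E(s)=\rho(s_j-s)/|I|$ at all of $s_i,\dots,s_j$. Taking $\tau$ and then $\rho$ small enough, we obtain

$$\sum_{E\subset D}w_E(s_l)\ge\Big(1-\frac1{2k}\Big)w_D(s_l),\qquad l=1,\dots,k.$$

After fewer than $k$ rounds, the slopes $s_l$ occur in the intervals only as endpoints. The final cells within an initial cell then satisfy

$$\sum_Ew_E(s_l)\ge H/2,\qquad l=1,\dots,k.\tag{12}$$

Choose every $\tau$ and $\rho$ proportional to $H$, with ratios depending only on $\Gamma$. The number of final cells within an initial cell is then independent of $H$, and their heights are proportional to $H$.

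For each final cell $E$ choose $v\in\Gamma_+$ maximizing $v_1w_E(v_2/v_1)$. At most two vectors give a nonzero value. By (12), the maxima add up to at least $\frac H4\sum_{\Gamma_+}v_1$.

Two sides of $E$ are parallel to the chosen $v$, and the lattice lines in direction $v$ have vertical spacing $1/v_1$. At least $v_1w_E(v_2/v_1)-1$ of these lines cross $E$. For large $H$, each of them has a pixel in $E$. On each such line make one pixel of $E$ free. Give the pixels of $E$ before it color 0 and those after it color 1.

By (L1), every pixel of $E$ now has a one-colored infinite window in direction $v$ or $-v$, however the free pixels are colored. Pixels outside the final cells are covered by (L2).

Fix a sufficiently large integer $H=H(\Gamma)$, and make the same choices in all initial cells. For $h\ge2H/|I_0|$ we obtain an interface of width $h$ with

$$F\ge\frac n{2H}\cdot\frac H8\sum_{\Gamma_+}v_1.$$

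Lemma 2 and (11) give a risk of at least $c\sum_\Gamma|v|/h$. Finally, $|v|/h\ge1/N_v$. ∎

As an example, let $\Gamma$ consist of the primitive vectors with $\max(|v_1|,|v_2|)\le r$. The case $r=1$ gives the eight directions of [1]. A fixed proportion of these vectors have length comparable to $r$. For fixed $\Delta$ and large $h$, the minimax risk therefore exceeds the oracle accuracy $\max_v1/N_v$ by a factor of order $|\Gamma|$. Each pixel has only $|\Gamma|$ candidate windows, so a multiple testing heuristic would suggest the much smaller factor $\log|\Gamma|$.

## VI. Conclusion

We have determined how far an oracle bound for nested windows can extend to large directional windows, in terms of the worst-case mean squared error over the image. The best possible guarantee has order $m/\sqrt N$ for sectorial stars and $\sum_v1/N_v$ for line-wise windows. The lower bounds use only two gray levels and exactly constant windows. The upper bounds allow any fixed modeling bias.

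The lower bounds require windows that are large relative to the number of directions, so they give no numerical prediction for the short windows in the experiments of [1]. The exact order is not determined when $m$ is a fixed power of $N$. The estimate of Section IV uses the class parameters and an exhaustive search. Whether a fast procedure, such as the fused FLL estimate, attains the same risk remains open.
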